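# Thermal Breakdown of the Scale-free Structure of Spike Flow Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Piękniewski and Schreiber argued that the graph of charge transfers in their recurrent network is scale-free with exponent 2 when the temperature is low enough. We ask how low it has to be, and what replaces the power law in a warmer network. We study the full dynamics of $N$ neurons with independent standard Gaussian weights, unbounded capacities and the same fixed initial charge in each neuron. The inverse temperature is $b\sqrt{2\log N/N}$ with $b$ fixed, and the network runs until its best supported neuron holds all the charge. As $N\to\infty$, two critical values of $b$ appear. For $b<1$ the run takes at least stretched exponential time. For $b>1$ it takes of order $N^3$ steps, and we determine the asymptotics of the large in-degrees. If $b\ge2$, the exponent is 2 on every degree scale $N^s$, $0<s<1$. If $1<b<2$, this law holds only up to degree $N^{(b-1)^2}$. Beyond that degree there is a polynomial excess of hubs, and the very largest hubs follow a power law with exponent $b/(b-1)$.

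*Key words:* spike flow graph, winner-take-all dynamics, critical temperature, broken power law

## 1. Introduction

Power laws have been reported in the degree distributions of functional brain networks (Eguíluz et al., 2005). Piękniewski and Schreiber (2008) proposed a mechanism for them. Their neurons exchange units of charge under a Metropolis dynamics, and the *spike flow graph* records the transfers. They argued semi-rigorously that at low temperature charge moves only towards neurons of higher *support*. The neuron of rank $k$ then receives a fraction of about $1/k$ of all units, which gives the exponent $\gamma=2$. Schreiber (2008) studied the spectra of the graphs generated by this reduced dynamics rigorously, and Piersa et al. (2010) added a spatial geometry.

The reduced dynamics has no temperature, so it cannot tell us how much thermal noise the power law tolerates. In particular, it leaves open whether the power law persists as long as the winner still takes all. We have not found this question in the literature.

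We show that it does not persist that long. We work with the original dynamics, with Gaussian weights, unbounded capacities and equal initial charges, at inverse temperature $b\sqrt{2\log N/N}$. The winner collects all the charge in polynomial time when $b>1$ and fails to do so when $b<1$. The exponent 2, however, covers all scales $N^s$, $0<s<1$, only when $b\ge2$. As $b$ decreases from 2 to 1, the power law is destroyed from the largest degrees downwards.

Both critical values have one-particle precedents. If the supports are regarded as energy levels, $b=1$ is the critical point of the random energy model (Derrida, 1981). A single unit of charge essentially follows the trap model of Barrat and Mézard (1995). For that model Bertin (2003) found that the mean energy change per jump changes sign at half the glass temperature. This is the mechanism behind $b=2$, and it is the closest earlier result known to us. Our network has order $N$ units, which interact through a spin glass Hamiltonian, and most of the proof is spent on controlling this interaction. We use the path method for Dirichlet forms (Diaconis and Stroock, 1991) and the traffic equations of queueing theory (Jackson, 1957). The latter are solvable here because of the structure that makes the Metropolized independence sampler explicitly diagonalizable (Liu, 1996).

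Section 2 describes the model and collects estimates on the weights. Section 3 studies the approach to the winner-take-all state. In Section 4 we derive and solve balance equations for the spike flow, and in Section 5 we read off the degree distribution. Section 6 concludes.

## 2. Basic model

There are $N$ neurons with charges $\sigma_i\in\{0,1,2,\dots\}$. Each starts with $\rho$ units, where $\rho\ge1$ is a fixed integer, so the total charge is $n=\rho N$. The weights $w_{ij}=w_{ji}$, $i<j$, are independent standard Gaussians, $w_{ii}=0$, and $W$ is their matrix. The energy and the inverse temperature are
$$\mathcal H(\sigma)=\sum_{i<j}w_{ij}|\sigma_i-\sigma_j|,\qquad \beta=b\sqrt{2\log N/N},\quad b>0\text{ fixed}.$$
If $\sigma_i>0$, a unit moves from $i$ to $j\neq i$ at rate $\min(1,e^{-\beta\Delta\mathcal H})$. Such a move is a *spike*. Continuous time does not change the spike flow graph, and one unit of time corresponds on average to $N(N-1)$ steps of the discrete dynamics. The chain is reversible for the probability measure $\mu\propto e^{-\beta\mathcal H}$ on configurations of total charge $n$.

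The support of neuron $i$ is $S_i=-\sum_jw_{ij}$. We label the neurons so that $S_1>S_2>\dots$. Let $\sigma^*$ be the configuration with all the charge in neuron 1, and let $\tau$ be its hitting time. The *in-degree* $D_k$ is the number of spikes received by $k$ in $[0,\tau]$.

Estimates of random quantities hold with probability tending to one, and limits are in probability unless stated otherwise. The constant $C$ depends only on $b$ and $\rho$.

**The supports.** Put
$$q_k=e^{\beta(S_k-S_1)},\quad \Pi_k=\sum_{j>k}q_j,\quad \lambda_k=kq_k+\Pi_k,\quad u_k=\sqrt{1-\frac{\log k}{\log N}}.$$
The ratio $\lambda_k/q_k=\sum_j\min(1,q_j/q_k)$ is nondecreasing in $k$ and is at least $k$.

Before relabelling, the supports have the joint law of $\sqrt{N-2}\,g_i+g_0$ with independent standard Gaussians $g_i$. Let $x_1>\dots>x_N$ be the ordered values of $g_1,\dots,g_N$, and let $\bar\Phi$ be the Gaussian tail function. We may write $\bar\Phi(x_k)=\Gamma_k/\Gamma_{N+1}$, where $\Gamma_1<\Gamma_2<\dots$ is a unit Poisson process, and we use the same process for all $N$. Almost surely $\Gamma_k\sim k$, so $x_k=(u_k+o(1))\sqrt{2\log N}$ uniformly in $k\le N/2$. In this range
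$$q_k=N^{-2b(1-u_k)+o(1)}.\tag{1}$$

The hazard rate $\kappa=-(\log\bar\Phi)'$ is increasing, with $\kappa(x)\le1+x_+$ and $\kappa(x)\sim x$ at infinity. For $j<k$ the mean value theorem gives
$$q_k/q_j=(\Gamma_j/\Gamma_k)^{B_{jk}},\qquad B_{jk}=\beta\sqrt{N-2}/\kappa(\xi)\ \text{ for some }\xi\in[x_k,x_j].\tag{2}$$
Thus $B_{jk}\ge b-o(1)$ uniformly, and $B_{jk}\to b/u$ when $u_j,u_k\to u>0$. In particular $q_k\to(\Gamma_1/\Gamma_k)^b$ for fixed $k$. Writing $L_j=\log(eN/j)$, we also get
$$S_j-S_k\ge\tfrac14\sqrt{N/L_j}\,\log\frac{k}{2j},\qquad \log N\le j<k,\tag{3}$$
because $\kappa(x_j)\le3\sqrt{L_j}$.

Suppose now that $b>1$. By (2), $\sum_kq_k$ stays bounded and
$$\Pi_k\le Ckq_k,\qquad k\ge\log N.\tag{4}$$
Hence $\lambda_k=kq_kN^{o(1)}$ for all $k$. Define
$$\Sigma_k=\sum_{j=2}^k\frac1{j(j-1)\lambda_j},\qquad \psi(u)=2(1-u)(b-1-u).$$
Then, uniformly in $2\le k\le N/2$,
$$\frac1{k\lambda_k}=N^{\psi(u_k)+o(1)},\qquad \Sigma_k=N^{o(1)}\max_{2\le j\le k}\frac1{j\lambda_j}=N^{\psi(u_k)_++o(1)}.\tag{5}$$
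The first relation follows from (1). The second follows by summing over dyadic ranges of $j$, since $\psi$ is convex and $\psi(1)=0$.

**The interaction.** Gaussian tail bounds and the limit $\|W\|/\sqrt N\to2$ for the operator norm (Bai and Yin, 1988) give
$$\max|w_{ij}|\le\log N,\qquad\max|S_i|\le2\sqrt{N\log N},\qquad\|W\|\le3\sqrt N.\tag{6}$$
For $h\ge1$ let $A_h=\{l:\sigma_l\ge h\}$. Let $K=|A_1|$ be the number of occupied neurons, and write $w(j,A)=\sum_{l\in A}w_{jl}$. From $|x-x'|=x+x'-2\min(x,x')$ we obtain
$$\mathcal H(\sigma)=-\sum_iS_i\sigma_i-\sum_{h\ge1}\mathbf 1_{A_h}^TW\mathbf 1_{A_h}.\tag{7}$$
Put $R_j^+=2w(j,A_{\sigma_j+1})$ and $R_i^-=2w(i,A_{\sigma_i})$, with $R_i^-=0$ if $i$ is empty. A spike from $i$ to $j$ changes the energy by
$$\Delta\mathcal H=(S_i+R_i^-)-(S_j+R_j^+)+2w_{ij}\mathbf 1\{\sigma_i=\sigma_j+1\}.\tag{8}$$
The trajectory depends on the weights, so we need bounds on $R_j=\max(|R_j^+|,|R_j^-|)$ that hold for all configurations at once.

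**Lemma 1.** *With probability tending to one, the following hold.*

*(i) In every configuration, for every $y>\sqrt{CKL_K}$, at most $CK^2L_K/y^2$ neurons have $R_j>y$.*

*(ii) Let $\emptyset=V_0,V_1,\dots,V_m$, $m\le N$, be any sets of neurons, consecutive ones differing in one element, and let $y>\sqrt{Cm\log N}$. The sequences $l\mapsto|2w(i,V_l)|$, $i\le N$, make at most $Cm^2\log N/y^2$ upcrossings of $[y/2,y]$ in total.*

*Proof.* The statements do not involve the ordering of the neurons, so we argue before relabelling.

(i) Fix a configuration and $r\le K$ neurons, and choose for each of them one of the four numbers $\pm R_j^\pm$. Each weight occurs in at most two of the chosen numbers, so their sum is a centered Gaussian of variance at most $8rK$. For a given $K$ the number of choices is at most
$$\binom NK\binom{n-1}{K-1}\sum_{r\le K}4^r\binom Nr=e^{O(KL_K)}.$$
Since $\sum_Ke^{-KL_K}\to0$, a union bound shows that all these sums are at most $K\sqrt{CrL_K}$. If $r\le K$ neurons have $R_j>y$, it follows that $r\le CK^2L_K/y^2<K$. In particular there cannot be $K$ such neurons, and (i) follows.

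(ii) Choose $r\le m$ triples consisting of a neuron $i$, an interval of indices and a sign, with non-overlapping intervals for each neuron. Add up the signed increments of $2w(i,V_l)$ over these intervals. A neuron with $r_i$ intervals contributes a linear form in the weights of norm at most $2\sqrt{r_im}$, so the sum has variance at most $8rm$. There are $N^{O(m)}$ choices of the sets and triples, so all such sums are $O(m\sqrt{r\log N})$. On the other hand, $r$ upcrossings yield a sum of at least $ry/2$. We conclude as in (i). ∎

## 3. Reaching the winner-take-all state

Assume first that $b>1$. We show that the network spends little time with many neurons occupied. The Dirichlet form of the dynamics is
$$\mathcal E(f)=\sum_{\{\sigma,\sigma'\}}\min(\mu(\sigma),\mu(\sigma'))\,(f(\sigma)-f(\sigma'))^2,$$
where the sum is over pairs differing by one spike.

**Lemma 2.** *Let $b>1$. With probability tending to one, every $f$ with $f(\sigma^*)=0$ satisfies*
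$$Q:=\sum_\sigma\mu(\sigma)K(\sigma)^2f(\sigma)^2\le N^{o(1)}\mathcal E(f).$$

*Proof.* Write $Q=Q_1+Q_2+Q_3$ for the contributions of $K\le\log^2N$, of $\log^2N<K\le c_1N$ and of $K>c_1N$. The constant $c_1>0$ is chosen in the second step.

*Few occupied neurons.* Let $\Omega_0$ consist of the configurations in which at most $\log^2N$ of the neurons $2,\dots,N$ are occupied. For $\sigma\in\Omega_0\setminus\{\sigma^*\}$, define its parent $\hat\sigma$ by moving a unit to neuron 1 from the occupied neuron $i$ with the largest label. This makes $\Omega_0$ a tree rooted at $\sigma^*$. By (6) and (8),
$$\mu(\sigma)\le\tilde q_i\,\mu(\hat\sigma),\qquad \tilde q_i=q_i\exp(N^{-1/3})<1.$$
A descendant of $\sigma$ is determined by its additional charges at $2,\dots,N$. So the subtree of $\sigma$ has mass at most $Z\mu(\sigma)$, where $Z=\prod_{i\ge2}(1-\tilde q_i)^{-1}\le\log N$ by (2). Let $X=\sum_{\Omega_0}\mu f^2$. Telescoping $f^2$ towards the root and applying Cauchy–Schwarz gives
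$$X\le Z\sum_{\sigma\in\Omega_0\setminus\{\sigma^*\}}\mu(\sigma)|f(\sigma)^2-f(\hat\sigma)^2|\le Z\sqrt{\mathcal E(f)}\sqrt{4ZX}.$$
Therefore $Q_1\le N^{o(1)}\mathcal E(f)$.

*Intermediate occupation.* Let $a<1/4$ be a small constant and put $y=\sqrt{N/L_K}$, so that $\beta y\ge1$. If $c_1\le a$ is small enough in terms of $a$, Lemma 1(i) shows that at most $aK/4$ neurons have $R_j>y$. Hence there are at least $aK^2/8$ spikes $\sigma\to\sigma'$ from an occupied $i>K/2$ to some $j\le aK$ with $R_i,R_j\le y$. For each of them, $\mu(\sigma)/\mu(\sigma')\le e^{3\beta y}q_i/q_j$. By (3) and (4), for $j\le aK$,
$$\sum_{i>K/2}e^{3\beta y}\frac{q_i}{q_j}\le CK\exp\Big(-\beta y\Big[\frac18\log\frac1{5a}-3\Big]\Big).$$
Fix $a$ so small that this is at most $K/256$ and every summand is less than 1.

Now multiply the inequality $f(\sigma)^2\le2(f(\sigma)-f(\sigma'))^2+2f(\sigma')^2$ by $\mu(\sigma)$, and sum over $\sigma$ and these spikes. A spike changes $K$ by at most one, so the predecessors of a given $\sigma'$ have total mass at most $4aK(\sigma')^2\mu(\sigma')/256$. Thus
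$$Q_2\le(16/a)\,\mathcal E(f)+Q/4.$$

*Dense occupation.* Here we use short paths in place of single spikes. We have $\sum_h|A_h|=n$ and $\|W\mathbf 1_A\|\le3\sqrt{N|A|}$. So Cauchy–Schwarz gives
$$\sum_i|S_i|\le3N^{3/2},\qquad\sum_i|R_i^-|\le6\sqrt N\sum_h\sqrt{|A_h\setminus A_{h+1}|\,|A_h|}\le6N\sqrt n.$$
Hence at least $c_1N/2$ occupied neurons satisfy $S_i+R_i^-\le C_1\sqrt N$, where $C_1=18\sqrt\rho/c_1$. Call them donors.

For some constant $p>0$, at least $pN$ neurons have $S_j\ge(C_1+3)\sqrt N$. For an integer $\ell$ put $Y_j=2\sum_{h\le2\ell}|w(j,A_h)|$. As above, $\sum_jY_j\le6N\sqrt{2\ell n}$. If $\ell$ is a large enough constant, at least $pN/2$ of these neurons therefore also have $\sigma_j\le\ell$ and $Y_j\le\ell\sqrt N$. Call them receivers.

Choose a receiver and $\ell$ distinct donors other than it, and move one unit from each donor in turn to the receiver. This gives at least $c_2N^{\ell+1}$ paths from $\sigma$, with $c_2>0$ constant. Along a path each level set changes in at most $\ell+1$ elements. So by (8) the energy change after $m\ge1$ steps is at most
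$$(\ell-3m)\sqrt N+O(\log N).$$
The energy thus never rises by more than $\ell\sqrt N$, and it ends at least $\sqrt N$ below its initial value.

At most $N^{\ell+1}$ paths end at a given configuration $\sigma'$, and at most $2\ell N^{\ell-1}$ use a given edge. We average $f(\sigma)^2\le2f(\sigma')^2+2\ell\sum_{\rm edges}(\nabla f)^2$ over the paths and use $K(\sigma')\ge c_1N/2$. This gives
$$Q_3\le O(e^{-\beta\sqrt N})\,Q+O(e^{\ell\beta\sqrt N})\,\mathcal E(f)\le Q/4+N^{o(1)}\mathcal E(f),$$
because $\beta\sqrt N=b\sqrt{2\log N}$. Adding the three bounds proves the lemma. ∎

Divide all transition rates out of $\sigma$ by $K(\sigma)^2$. The resulting chain is reversible for $\mu K^2$ and has Dirichlet form $\mathcal E$. Its hitting time of $\sigma^*$ has the law of $I=\int_0^\tau K_t^2\,dt$. By Lemma 2, its semigroup killed at $\sigma^*$ has $L^2$ norm at most $e^{-t/\Lambda}$, with $\Lambda=N^{o(1)}$. Consequently, given the weights,
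$$\mathbb P_\sigma(I>t)\le N\mu(\sigma)^{-1/2}e^{-t/\Lambda},\qquad \mathbb E_\sigma I\le N^{o(1)}\big(1+\log(1/\mu(\sigma))\big).$$
There are at most $2^{n+N}$ configurations, and $\beta|\mathcal H|=O(N\log N)$ by (6) and (7). So from every initial state
$$\mathbb E_\sigma\int_0^\tau K_t^2\,dt\le N^{1+o(1)}.\tag{9}$$

Near $\sigma^*$ we can do better. Lemma 2 for $f=\mathbf 1\{\sigma\ne\sigma^*\}$ gives $\mu(\sigma^*)\ge N^{-2}$. If $K\le N^{1/3}$, we can reach $\sigma^*$ by $n-\sigma_1$ spikes, each changing $\beta\mathcal H$ by $O(\log N)$. Hence
$$\mathbb E_\sigma\tau\le N^{o(1)}(1+n-\sigma_1)\qquad\text{if }K(\sigma)\le N^{1/3}.\tag{10}$$

The situation is different for $b<1$. Taking $k$ with $u_k\to b$ in (1) shows that $\Pi_1\ge N^{(1-b)^2+o(1)}$. Put $m=\lfloor N^{(1-b)^2/3}\rfloor$ and $Y=n-\sigma_1$. While $1\le Y\le m$, the interaction terms in (8) are $o(1/\beta)$. So $Y$ increases at rate at least $\Pi_1/2\ge2m$, and it decreases at rate at most $m$. Thus $2^{-Y}$ is a supermartingale in this range, and an excursion from $m-1$ reaches 0 before $m$ with probability at most $2^{1-m}$. Such excursions start at rate at most $N$, whence $\mathbb P(\tau\le t)\le Nt\,2^{1-m}$. This proves our first result.

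**Theorem 1.** *In the model of Section 2 with $0<b<1$, there is $c>0$ such that $\tau\ge\exp(N^c)$ with probability tending to one.*

## 4. Balance equations for the spike flow

From now on $b>1$. Fix $0<\varepsilon<\min(1,(b-1)^2)/10$ and put
$$\delta=\varepsilon/10,\qquad y=N^{1/2-\delta},\qquad\eta=N^{-\delta/2}.$$
If $F$ counts spikes of some kind and $\hat F$ is its compensator, then $\exp(\pm\eta F-(e^{\pm\eta}-1)\hat F)$ are martingales. By the maximal inequality,
$$|F_t-\hat F_t|\le\eta\hat F_t+N^\delta\quad\text{for all }t,\tag{11}$$
except with probability at most $2e^{-\log^2N}$. We use (11) for $O(N)$ counting processes simultaneously.

**Regular spikes.** Call a time *crowded* if $K>N^{1-\varepsilon}$. By (9) and Lemma 1(i), the crowded times in $[0,\tau]$ have total length at most $N^{2\varepsilon-1+o(1)}$, and
$$\int_{\rm uncrowded}\#\{j:R_j>y/4\}\,dt\le N^{2\delta+o(1)}.\tag{12}$$
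A spike $i\to j$ is *regular* if, just before it, the time is uncrowded, $|R_i^-|\le y$ and $|R_j^+|\le y/4$. Every ordered pair fires at rate at most 1, so (11) and (12) bound the other spikes as follows.

- (a) Each neuron takes part in at most $N^{3\varepsilon}$ crowded spikes.
- (b) There are at most $N^{1-\varepsilon+2\delta+o(1)}$ uncrowded spikes with $|R_j^+|>y/4$.
- (c) Each neuron *receives* at most $N^{3\delta}$ uncrowded spikes with $|R_i^-|>y$.

Let $T_i$ be the uncrowded time in $[0,\tau]$ during which $i$ is occupied and $|R_i^-|\le y$. Let $T'_{ij}$ be the part of this time during which $|R_j^+|>y/4$. By (12), $\sum_{i,j}T'_{ij}$ also obeys the bound in (b). By (8), the regular spikes from $i$ to $j$ have compensator
$$(1+O(\eta))\,p_{ij}(T_i-T'_{ij}),\qquad p_{ij}=\min(1,q_j/q_i).$$
We collect the errors attached to neuron $k$ in
$$E_k=N^{3\varepsilon}+\#\{\text{irregular spikes sent or received by }k\}+\sum_j(T'_{kj}+T'_{jk}),$$
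and put $E_{\le k}=\sum_{j\le k}E_j$. So far we know that $E_{\le N}\le N^{1+4\varepsilon}$.

**Solving the equations.** Put $z_k=T_k/q_k$, $\bar z_k=(z_1+\dots+z_k)/k$ and
$$G_k=\sum_iT_ip_{ik}=kq_k\bar z_k+\sum_{i>k}T_i.$$
The sum defining $G_k$ includes $i=k$, and $G_k$ is nonincreasing in $k$. By (11),
$$D_k=(1+O(\eta))(G_k-T_k)+O(E_k).\tag{13}$$
Similarly, the out-degree of $k$ is $(1+O(\eta))(\lambda_kz_k-T_k)+O(E_k)$. For $k\ge2$ the out-degree equals $D_k+\rho$, so
$$\lambda_kz_k=(1+O(\eta))G_k+O(E_k).\tag{14}$$

Next consider the set $\{1,\dots,k\}$. Up to factors $1+O(\eta)$ and errors $O(E_{\le k})$, the numbers of spikes entering and leaving it are $k\sum_{i>k}T_i$ and $k\bar z_k\Pi_k$. Their difference is exactly $n-\rho k$. Therefore
$$G_k=(1+O(\eta))\Big(\lambda_k\bar z_k+\frac nk\Big)+O(E_{\le k}/k).\tag{15}$$
Since $(k-1)(\bar z_k-\bar z_{k-1})=z_k-\bar z_k$, equations (14) and (15) yield
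$$\bar z_k=\Big(1+O\Big(\frac\eta k\Big)\Big)\bar z_{k-1}+\frac{(1+O(\eta))\,n}{k(k-1)\lambda_k}+O\Big(\frac{E_k+E_{\le k}/k}{k\lambda_k}\Big).$$
We iterate from $\bar z_1=T_1$. The factors multiply to $1+O(\eta\log N)$, and by (5) the additive errors sum to at most $N^{o(1)}E_{\le k}\Sigma_k$. Substituting into (15), we obtain for $2\le k\le N/2$
$$G_k=\Big(1+O(\eta\log N)+O\big(N^{o(1)}E_{\le k}/n\big)\Big)\Big[\frac nk+\lambda_k(T_1+n\Sigma_k)\Big].\tag{16}$$
By (9), $T_1\le\tau\le N^{1+o(1)}$. So by (5) the square bracket equals $N^{\chi(u_k)+o(1)}$, where
$$\chi(u)=u^2+2(1-u)(u+1-b)_+.\tag{17}$$

**Improving the error bound.** To make (16) sharp we must bound the number of spikes of type (c) *sent* by each neuron. We first use (16) crudely. Fix $0<\zeta<\min(1,(b-1)^2)$. At $k=\lfloor N^{1-\zeta}\rfloor$ it gives $G_k\le N^{\zeta+5\varepsilon}$. By (13) and the monotonicity of $G_k$, the neurons with larger labels receive at most $N^{1+\zeta+6\varepsilon}$ spikes in total. The degrees do not depend on $\varepsilon$, which can be arbitrarily small, so
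$$\sum_{k>N^{1-\zeta}}D_k\le N^{1+\zeta+o(1)}.$$
Return to our fixed $\varepsilon$ and take $\zeta=\varepsilon/2$. Spikes into labels at most $N^{1-\zeta}$ occur at rate at most $KN^{1-\zeta}$. Using (9) for these spikes and the last display for the others, we get
$$\sum_{\rm spikes}\min(K,N^{1-\varepsilon})\le N^{2-\varepsilon/2+o(1)},\tag{18}$$
where $K$ is evaluated just before each spike.

Split every spike into the removal of its sender from one level set, followed by the insertion of its receiver into one level set. Call a removal *bad* if its spike is of type (c). Call an insertion of $j$ into $A_h$ *bad* if $|2w(j,A_h)|>y/2$ at that moment. By (6), a bad insertion belongs to a spike of type (a) or (b).

For each $h$, cut the sequence of changes of $A_h$ into consecutive blocks. A block that starts with $|A_h|=m\ge4$ consists of $\lfloor m/2\rfloor$ changes, and any other block consists of one change. In a block of the first kind $|A_h|\ge m/2\ge2$ throughout, so the block is completed before $\tau$. A bad removal can occur only in a block with $4\le m\le2N^{1-\varepsilon}$. Extend each such block backwards by $m$ fictitious insertions that build its initial set from the empty set.

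Consider a bad removal of $i$ in such a block, and the last genuine insertion of $i$ preceding it in the block. If this insertion is bad, we assign the removal to it. Otherwise $|2w(i,\cdot)|$ upcrosses $[y/2,y]$ between this insertion and the removal. If there is no such insertion, it does so between the empty set and the removal. Insertions and removals of $i$ alternate, so no insertion is used twice and the upcrossings do not overlap.

By Lemma 1(ii), the block therefore contains at most $m^2N^{2\delta-1+o(1)}$ unassigned bad removals. Each of its $\lfloor m/2\rfloor$ changes belongs to a spike with $\min(K,N^{1-\varepsilon})\ge m/2$. So the sum of $m^2$ over all these blocks, at all levels, is at most a constant times the sum in (18). The total number of unassigned bad removals is thus at most $N^{1-3\varepsilon/10+o(1)}$. Together with (a), (b) and (c), this gives numbers $e_k\ge0$ such that
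$$E_k\le CN^{3\varepsilon}+e_k,\qquad\sum_ke_k\le N^{1-\varepsilon/4}.\tag{19}$$
Hence the relative error in (16) is $O(\eta\log N)$ for $k\le N^{1-4\varepsilon}$.

**The duration of the run.** It remains to find $T_1$. Put $\alpha=\delta/3$ and $r=N^{1-\alpha}$. For an interval $J\subset[0,\tau]$, define $T_k(J)$ and $G_k(J)$ by counting only the time in $J$. By (9), (14) and (19), all $G_k$ and $\lambda_kz_k$ are at most $N^{1+o(1)}$. Applying (11) at both ends of $J$, we see that the change of $\sigma_k$ over $J$ is
$$G_k(J)-\frac{\lambda_k}{q_k}T_k(J)+o(r),\tag{20}$$
uniformly in $k$ and $J$.

Let $j\in\{1,2\}$ and $k>j$, and suppose that $k$ is occupied throughout $J$. Then
$$T_k(J)\ge|J|-N^{3\delta}\ge T_j(J)-N^{3\delta}.$$
Also $G_k(J)\le G_j(J)$ and $\lambda_k/q_k\ge\lambda_j/q_j=N^{o(1)}$. By (20), $\sigma_k$ gains at most $o(r)$ more than $\sigma_j$ over $J$. Starting $J$ at the last time $k$ became occupied, or at time 0, we conclude that
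$$\sigma_k(t)\le\sigma_j(t)+r\qquad(j\in\{1,2\},\ k>j,\ t\le\tau).\tag{21}$$

Let $\tau'\le\tau$ be the first time at which $\sigma_2\le r$ and $K\le N^{\alpha/2}$. By (21), $n-\sigma_1(\tau')\le2N^{1-\alpha/2}$. So (10) and the strong Markov property give $\tau-\tau'\le N^{1-\alpha/3}$. By (9), $K$ exceeds $N^{\alpha/2}$ for a total time of at most $N^{1-\alpha+o(1)}$. At all other times before $\tau'$ we have $\sigma_2>r$, and hence $\sigma_1>0$ by (21). Thus both $T_1$ and $T_2$ equal $\tau+O(N^{1-\alpha/3})$.

Finally, take $J=[0,\tau]$ and subtract (20) for $k=2$ from (20) for $k=1$. Since $G_1-G_2=(1-q_2)T_1$ and $\lambda_1-(1-q_2)=\lambda_2$, this gives
$$n=\lambda_2(T_2/q_2-T_1)+o(r).$$
So $\tau$ and $T_1$ both equal $n\theta(1+O(N^{-\alpha/4}))$, where
$$\theta=\frac{q_2}{(1-q_2)\lambda_2}.$$
By (2), $\theta$ has a positive and finite random limit.

We substitute $T_1$ into (16) and eliminate $T_k=q_kz_k$ from (13) by means of (14). For $k\le N^{1-4\varepsilon}$, the term $N^{3\varepsilon}$ in (19) is polynomially smaller than $n/k$. As $\varepsilon$ was arbitrarily small, we have established the following.

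**Theorem 2.** *In the model of Section 2 with $b>1$, we have $\tau/(n\theta)\to1$. Put*
$$d_k=n\Big(1-\frac{q_k}{\lambda_k}\Big)\Big[\frac1k+\lambda_k\Big(\theta+\sum_{j=2}^k\frac1{j(j-1)\lambda_j}\Big)\Big].\tag{22}$$
*For every $\varepsilon'>0$ there is $c>0$ such that, with probability tending to one,*
$$\sum_{2\le k\le N^{1-\varepsilon'}}\big(|D_k-d_k|-N^{-c}d_k\big)_+\le N^{1-c}.$$

As a check, let $\beta\to\infty$ in (22) with the supports fixed. Then $\lambda_k\sim kq_k$, the square bracket tends to $1/(k-1)$, and $d_k\to n/k$. This is the formula of Piękniewski and Schreiber (2008).

## 5. The power law for in-degrees and its breakdown

Let $\nu(x)=\#\{k:D_k\ge x\}$. Fix $s\in(0,1)$ and take $\varepsilon<s/10$ in Section 4. By (19), at most $N^{1-s-\varepsilon/8}$ neurons have $e_k>N^{s-\varepsilon/8}$. We discard these neurons and neuron 1.

The remaining neurons with $k\le N^{1-4\varepsilon}$ satisfy
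$$D_k=(1+o(1))d_k+o(N^s),\qquad d_k=N^{\chi(u_k)+o(1)}.\tag{23}$$
Those with larger $k$ have $D_k=o(N^s)$, by (13), (16) and the monotonicity of $G_k$.

By (17), $\chi(u)=u^2$ for $u\le b-1$, and $\chi(u)=1+(b-1)^2-(b-u)^2$ for $u\ge b-1$. So $\chi$ is an increasing homeomorphism of $[0,1]$. Let $u$ solve $\chi(u)=s$. Then $u^2\le s$, so the discarded neurons are negligible and
$$\nu(N^s)=N^{1-u^2+o(1)}.\tag{24}$$

For $s<(b-1)^2$ we can also find the amplitude. Here $u=\sqrt s<\min(1,b-1)$, so $B=b/u>2$. Take any sequence of ranks $k$ with $u_k\to u$. By (2), $q_{\lceil tk\rceil}/q_k\to t^{-B}$ for $t>0$, and dominated convergence gives $\lambda_k\sim kq_kB/(B-1)$. Therefore $\lambda_k/\lambda_{\lceil tk\rceil}\to t^{B-1}$.

Split $\Sigma_k$ at $j=kN^{-\omega}$, with $\omega>0$ small and fixed. The lower part contributes $o(1)$ to $k\lambda_k\Sigma_k$ by (5), since $\psi$ is positive and strictly decreasing near $u$. Likewise $k\lambda_k\theta\to0$. In the upper part, (2) gives $B_{jk}\ge B'$ for some $B'>2$. So $\lambda_k/\lambda_j=O((j/k)^{B'-1})$ by (4), and dominated convergence yields
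$$\frac{kd_k}n\to1+\int_0^1t^{B-3}\,dt=\frac{B-1}{B-2}=\frac{b-\sqrt s}{b-2\sqrt s}.$$
Together with (23), this determines $\nu(N^s)$ up to a factor $1+o(1)$.

Lastly, consider a fixed rank $k\ge2$. By Theorem 2 and (2), $D_k/n$ converges to the random variable $\Delta_k$ obtained from $d_k/n$ by putting $q_j=(\Gamma_1/\Gamma_j)^b$ for all $j\ge1$. For this infinite sequence, almost surely
$$\lambda_k\sim\frac b{b-1}\Gamma_1^b\,k^{1-b}\qquad(k\to\infty).$$
The summands in (22) are then asymptotically proportional to $j^{b-3}$, and their sum converges exactly when $b<2$. This determines the behavior of $\Delta_k$ for large $k$ and completes the proof of the main result.

**Theorem 3.** *Consider the model of Section 2 with $b>1$, and fix $0<s<1$.*

*(i) If $s<(b-1)^2$, which is always the case when $b\ge2$, then*
$$\nu(N^s)=(1+o(1))\,\frac{b-\sqrt s}{b-2\sqrt s}\cdot\frac n{N^s}.$$

*(ii) If $b<2$ and $s\ge(b-1)^2$, then*
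$$\frac{\log\nu(N^s)}{\log N}\to1-\Big(b-\sqrt{1+(b-1)^2-s}\Big)^2.$$
*For $s>(b-1)^2$ this limit is strictly larger than $1-s$.*

*(iii) The variables $D_k/n$, $k\ge2$, converge in finite-dimensional distributions to $\Delta_k$, $k\ge2$. Almost surely, as $k\to\infty$,*
$$\Delta_k\sim\begin{cases}\dfrac{b-1}{b-2}\,k^{-1},&b>2,\\[2mm] k^{-1}\log k,&b=2,\\[1mm] \Xi\,k^{1-b},&1<b<2,\end{cases}$$
*where $\Xi$ is a positive and finite random variable.*

A power law with exponent $\gamma$ corresponds to $\nu(x)\propto x^{1-\gamma}$. So (i) is the exponent 2, with an amplitude that varies slowly with the scale. In the range (ii), differentiating the exponent in (24) with respect to $s$ gives the local exponent $b/(b-u)$. This drops from 2 to $b$ at degree $N^{(b-1)^2}$ and then rises to $b/(b-1)$, which is the exponent in (iii). For example, at $b=3/2$ the original power law ends at degree $N^{1/4}$, and the largest hubs have exponent 3.

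## 6. Conclusions

In the Gaussian spike flow model, the emergence of a single winner and the emergence of the exponent 2 on all scales have critical temperatures that differ by a factor of two. Both are of order $\sqrt{N/\log N}$, so the power law tolerates a temperature that grows with the size of the network. Between the two temperatures the winner still takes all in order $N^3$ steps, but the exponent 2 survives only below degree $N^{(b-1)^2}$.

These results are asymptotic, and they concern fixed $b\ne1$, unbounded capacities and degrees of polynomial size. They do not cover the critical case $b=1$ or the regime of constant $\beta$, where the barrier factor $e^{\ell\beta\sqrt N}$ in the proof of Lemma 2 is no longer $N^{o(1)}$.
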